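# Private Matrix Multiplication with Recovery Threshold $(1+o(1))mpn+T$ for Libraries of Moderate Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Private and Secure Matrix Multiplication (PSMM) and Fully Private Matrix Multiplication (FPMM) with $N$ workers, $T$ of which may collude, a library of $V$ matrices, and an $(m,p,n)$ block partition. Zhu and Li derived strategies for both problems from codes that secure two factors, and every linear strategy of that kind must wait for at least $mn+2T$ workers. We show that the second $T$ can be removed for libraries of moderate size, provided that the encoding of the left factor may depend on the private index. Fix $\delta\in(0,1)$, and let $m\to\infty$ with $n\ge m^{\delta}$ and $V\le m^{1-\delta}$. For all $p$ and $T$, over any field with at least $2N$ elements, we achieve recovery threshold $(1+o(1))mpn+T$, with each worker still multiplying one pair of blocks. For $p=1$ this is asymptotically half of the threshold $2mn+2T-1$ of Zhu and Li. It is then also asymptotically optimal for PSMM, if the library matrices have at least as many rows as columns. Our PSMM workers receive no query and store a single coded block of the library. Finally, linear PSMM strategies must wait for more than $2T$ workers once $V>T/(pn)$, so the exponent in our bound on $V$ is best possible for them.

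## I. Introduction

A master that outsources a large matrix product faces two risks. Some workers straggle, and some pool their data to learn what is being computed. Coding addresses both. Its main figure of merit is the *recovery threshold* $K$: the responses of any $K$ workers must determine the product.

In PSMM, the workers know a library $\mathbf B^{(1)},\dots,\mathbf B^{(V)}$. The master wants $\mathbf A\mathbf B^{(\theta)}$ and must hide both $\mathbf A$ and $\theta$ from any $T$ workers. In FPMM, the left factor is also chosen privately from a library. Cut the factors into $m\times p$ and $p\times n$ blocks, and let each worker multiply one pair of coded blocks. For both problems, Zhu and Li [1] achieve the thresholds

$$\min\{(m+1)(np+T),\ (n+1)(mp+T),\ 2mpn+2T\}-1\quad\text{and}\quad 2R(m,p,n)+2T-1, \tag{1}$$

where $R(m,p,n)\ge mn$ is the bilinear complexity of the block product. They start from a code for Secure Matrix Multiplication (SMM), in which both factors are masked, and use queries to imitate the mask of the right factor. Each mask costs at least $T$ workers. The second one protects only an index, which suggests a question:

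*Can the mask that hides $\mathbf A$ hide $\theta$ as well, at almost no extra cost?*

We show that it can when $V$ is not too large. We superpose the whole library in one fixed codeword, and encode $\mathbf A$ on monomials that depend on $\theta$. Their products with the monomials of $\mathbf B^{(\theta)}$ are distinct and fill almost all of the available space. Their products with the other $V-1$ matrices fall into the small remainder. Our contributions are as follows.

- For large $m$, $n\ge m^\delta$, $V\le m^{1-\delta}$ and field size at least $2N$, we achieve $K\le(1+o(1))mpn+T$ for PSMM and FPMM, uniformly in $p$, $T$ and $N$. For fixed $p$ and $\varepsilon>0$, a finer cut of the inner dimension gives $K\le(1+\varepsilon)mn+T$.
- In PSMM, each worker stores one block instead of $Vpn$, receives no query, and does not scan the library when serving a request.
- We prove that linear PSMM strategies need $K\ge 2T+(1-\frac{T}{pnV})mn$ when $V>T/(pn)$. A restriction on $V$ is therefore unavoidable for them.

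### A. Related Work

*Private matrix multiplication.* The case $T=1$ was treated in [2], [3], and colluding workers in [1], [4]–[7]. The closest predecessor of our strategy is due to Yang, Hong and Lee [4] (see also [1, Sec. VII]), who already let the shares of $\mathbf A$ carry the index. They obtain $K=m+T$ for $p=n=1$, but every worker receives $V$ shares and computes $V$ products. Our task is to remove this factor $V$.

*Secure matrix multiplication.* Degree-table codes [8] have been improved repeatedly, most recently in [9], [10]. They mask both factors, so the private strategies derived from them have $K\ge mn+2T$ (Section VIII).

*Borrowed tools.* We use entangled polynomial codes [11], the grouping idea of cross subspace alignment codes [12], and a rank bound of Brockett and Dobkin [13]. Our separating families satisfy a weakening of the simultaneous double product property of Cohn, Kleinberg, Szegedy and Umans [14]. To construct them we use Behrend's convexity argument [15] together with concentration of measure, in the spirit of Alon, Moitra and Sudakov [16]. Secret sharing on curves is due to Chen and Cramer [17], and curves were applied to SMM in [18].

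### B. Organization

Section II states the problems and Section III collects tools. Section IV gives the results. Sections V and VI construct the strategies, and Section VII proves the lower bounds. Section VIII compares with earlier work, and Section IX concludes.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $X_{\mathcal T}=(X_i)_{i\in\mathcal T}$. Elements of $\mathbb Z_L$ are represented by $0,\dots,L-1$.

## II. Problem Formulations

All matrices are over $\mathbb F_q$. Left factors are $\lambda\times\omega$ and right factors are $\omega\times\gamma$, where $m\mid\lambda$, $p\mid\omega$ and $n\mid\gamma$. Their *blocks* have sizes $\frac\lambda m\times\frac\omega p$ and $\frac\omega p\times\frac\gamma n$. The $N$ workers are honest but curious.

### A. Private and Secure Matrix Multiplication

The master holds $\mathbf A$ and $\theta\in[V]$. Using private randomness, it sends worker $i$ a block $\widetilde{\mathbf A}_i$ and a query $\mathcal Q_i$. The worker forms a block $\widetilde{\mathbf B}_i$ from the library and $\mathcal Q_i$, and returns $\mathbf Y_i=\widetilde{\mathbf A}_i\widetilde{\mathbf B}_i$. We require:

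- **Privacy and security.** For $|\mathcal T|\le T$, the distribution of $(\widetilde{\mathbf A}_{\mathcal T},\mathcal Q_{\mathcal T})$ does not depend on $(\mathbf A,\theta)$.
- **Correctness.** For $|\mathcal K|=K$ and each $\theta$, the product $\mathbf A\mathbf B^{(\theta)}$ is a function of $\mathbf Y_{\mathcal K}$, for all inputs.

The master's messages do not involve the library, so these conditions imply the mutual-information constraints of [1].

There is one difference from [1], where $\widetilde{\mathbf A}_i$ is generated without reference to $\theta$. We allow it to depend on $\theta$, as in [4]. Remark 2 shows that some such freedom is necessary.

### B. Fully Private Matrix Multiplication

The workers also know $\mathbf A^{(1)},\dots,\mathbf A^{(U)}$, and the master wants $\mathbf A^{(\theta_1)}\mathbf B^{(\theta_2)}$. It sends only a query $\mathcal Q_i$, from which worker $i$ forms one block from each library and returns their product. For $|\mathcal T|\le T$, the distribution of $\mathcal Q_{\mathcal T}$ must not depend on $(\theta_1,\theta_2)$. Correctness is as above. We let the query depend jointly on both indices, whereas [1] generates a separate query for each.

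### C. Linear Strategies

In a *linear* strategy the master draws a seed from a finite set and, for PSMM, an independent uniform mask vector. The seed and the indices determine the queries and a linear decoder for each $\mathcal K$. For PSMM they also determine linear maps from the entries of $\mathbf A$ and the mask to the shares. Each worker encodes each library by a linear map of its entries, determined by its query. The strategies of [1] and of this paper are linear.

## III. Preliminaries

We first put two known codes in a common form.

**Lemma 1.** *Let $\mathbf X$ and $\mathbf W$ have $m_1\times p$ and $p\times n_1$ blocks. Let $(R,R')$ be either of the following:*

*(a) $R=m_1pn_1$ and $R'=pn_1$;*

*(b) $R=R(m_1,cp,n_1)$ and $R'=\lceil R/c\rceil$, where $cp\mid\omega$ and $q\ge R$.*

*Then there are $M\in\mathbb F_q[t]$ of degree $R$ and linear encodings $\phi_{\mathbf X}(t)$, $\psi_{\mathbf W}(t)$ with block-sized coefficients such that $\deg\phi_{\mathbf X}<R$, $\deg\psi_{\mathbf W}<R'$, and $\mathbf X\mathbf W$ is a linear function of $\phi_{\mathbf X}\psi_{\mathbf W}\bmod M$.*

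*Proof.* (a) Following [11], index the blocks from zero and put $M=t^R$,

$$\phi_{\mathbf X}=\sum_{k,l}\mathbf X_{k,l}\,t^{kn_1p+l},\qquad \psi_{\mathbf W}=\sum_{l,j}\mathbf W_{l,j}\,t^{jp+p-1-l}.$$

Block $(k,j)$ of $\mathbf X\mathbf W$ is the coefficient of $t^{kn_1p+jp+p-1}$ in the product, and this exponent is less than $R$.

(b) Cut every block into $c$ sub-blocks along the inner dimension. A bilinear algorithm reduces $\mathbf X\mathbf W$ to $R$ products $\mathbf X_r\mathbf W_r$ of linear combinations of sub-blocks. Following [12], split $[R]$ into groups $\mathcal G_1,\dots,\mathcal G_c$ of size at most $R'$. Choose distinct $\beta_r\in\mathbb F_q$ and put $M=\prod_r(t-\beta_r)$.

Let $\phi_s$ have degree less than $R$, with $\phi_s(\beta_r)=\mathbf X_r$ for $r\in\mathcal G_s$ and $\phi_s(\beta_r)=0$ otherwise. Let $\psi_s$ have degree less than $R'$, with $\psi_s(\beta_r)=\mathbf W_r$ for $r\in\mathcal G_s$. Place the $\phi_s$ side by side to form $\phi_{\mathbf X}$, and stack the $\psi_s$ to form $\psi_{\mathbf W}$. The product $\sum_s\phi_s\psi_s$ equals $\mathbf X_r\mathbf W_r$ at $\beta_r$. ∎

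The next bound is essentially that of [13]. Appendix B gives a proof valid over every field.

**Lemma 2.** *For fixed $P$, we have $R(m,P,n)\le(1+o(1))mn$ as $\min(m,n)\to\infty$, uniformly over all fields.*

From the theory of function fields [19] we use two facts about a divisor $E$ on a curve of genus $\mathfrak g$. A nonzero function in the Riemann–Roch space $\mathcal L(E)$ vanishes at no more than $\deg E$ rational places outside the support of $E$. If $\deg E\ge2\mathfrak g-1$, then $\dim\mathcal L(E)=\deg E+1-\mathfrak g$.

## IV. Main Results

Our strategies are governed by the following object.

**Definition 1.** A *$(V,m_0,n_0)$-separating family* in an abelian group consists of subsets $\mathcal A_v,\mathcal B_v$ for $v\in[V]$, with $|\mathcal A_v|=m_0$ and $|\mathcal B_v|=n_0$, such that for all $\theta,v\in[V]$, $a,a'\in\mathcal A_\theta$, $b\in\mathcal B_\theta$ and $b'\in\mathcal B_v$,

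$$a+b=a'+b'\quad\Longrightarrow\quad v=\theta,\ a=a',\ b=b'. \tag{2}$$

**Theorem 1.** *Let $L\ge2$ be coprime to $q$, and suppose that $\mathbb Z_L^d$ contains a $(V,m_0,n_0)$-separating family. Take $(R,R')$ from Lemma 1 with $m_1=\lceil m/m_0\rceil$ and $n_1=\lceil n/n_0\rceil$, and put*

$$K=L^d(R+R'+3d)+T.$$

*If $N\ge K$ and $q\ge N+2dL(R+d)$, there is a linear PSMM strategy with recovery threshold $K$. It uses no queries, and each worker needs only one fixed coded block of the library.*

The proof is in Section V. To apply the theorem we need families in which $m_0n_0$ is almost the order of the group and $V$ is almost $m_0$. Appendix A constructs them.

**Lemma 3.** *Let $k,L\ge2$ and $D\ge1$ be integers with $\epsilon:=(L+6)e^{-2D/L^4}<1$. If $V\le\big(L/(90k^2)\big)^{(k-1)D}$, then $\mathbb Z_L^{kD}$ contains a $(V,m_0,n_0)$-separating family with*

$$m_0=L^{(k-1)D},\qquad n_0=\lceil(1-\epsilon)L^D\rceil .$$

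Combining these in Section V-D gives our main result.

**Theorem 2.** *Fix $\delta\in(0,1)$, and let $n\ge m^\delta$ and $V\le m^{1-\delta}$. For every $T$, PSMM strategies as in Theorem 1 achieve the following thresholds, whenever $N$ is at least the stated bound and $q\ge2N$.*

*(a) For every $p$ and all $m\ge m_*(\delta)$, with a constant $\eta=\eta(\delta)>0$,*

$$K\le(1+m^{-\eta})\,mpn+T.$$

*(b) For every positive integer $c$ with $cp\mid\omega$ and all $m\ge m_*(\delta,p,c)$,*

$$K\le(1+2/c)\,mn+T.$$

**Theorem 3.** *Under the same hypotheses, linear FPMM strategies achieve the thresholds of Theorems 1 and 2, for every size $U$ of the left library.*

Theorem 3 is proved in Section VI. The next two results, proved in Section VII, show how little room is left. The first is the usual bound for one-sided security (cf. [20]).

**Theorem 4.** *If $\omega\ge\gamma$, every PSMM strategy, linear or not, has $K\ge mn+T$.*

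**Theorem 5.** *Put $\rho_B=T/(pnV)$. Put $\rho_A=0$ for PSMM and $\rho_A=T/(mpU)$ for FPMM. Every linear strategy satisfies*

$$K\ge T+(1-\rho_A)mn\quad\text{if }\rho_A<1,$$

$$K\ge 2T+(1-\rho_A-\rho_B)mn\quad\text{if }\rho_A+\rho_B<1.$$

Thus, for $p=1$ and $\omega\ge\gamma$, Theorem 2(a) is optimal up to an additive $o(mn)$ that does not depend on $T$. For other fixed $p$, part (b) is optimal up to $2mn/c$. Theorems 2(a) and 5 also locate the library size at which the second $T$ appears.

**Corollary 1.** *Let $T=2mpn$, $n\ge m^\delta$, $m\ge m_*(\delta)$, $N\ge 2T$ and $q\ge2N$. If $V\le m^{1-\delta}$, some linear PSMM strategy has $K<2T$. If $V>2m$, every linear PSMM strategy has $K>2T$.*

*Remark 1.* The constants in Theorem 2 are poor: $\eta$ is small and $m_*$ is large. For small $V$ one can use Example 1 below, or the following explicit family adapted from [14]. For each $w$-subset $S\subseteq[d]$, let $\mathcal A_S$ be the vectors of $\mathbb Z_L^d$ supported within $S$, and let $\mathcal B_S$ be those with support exactly $[d]\setminus S$. If $S'\ne S$, every element of $\mathcal A_S+\mathcal B_{S'}$ vanishes on $S'\setminus S$, and no element of $\mathcal A_S+\mathcal B_S$ does. This gives a $\big(\binom dw,L^w,(L-1)^{d-w}\big)$-separating family.

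*Remark 2.* Suppose that the shares are generated independently of $\theta$ and of the queries, that $\omega\ge V\gamma$, and that $K\le2T$. Then $K\ge Vmn+T$, by an argument familiar from secure information retrieval [21]. Take $\mathbf A$ uniform and a library with $V\gamma$ independent columns. Split $K$ workers into a set $\mathcal T_1$ of size $T$ and the rest $\mathcal T_2$, and fix a possible value of $\mathcal Q_{\mathcal T_2}$. By privacy it extends to a valid query for every index. So $\widetilde{\mathbf A}_{\mathcal T_1}$ and $\mathbf Y_{\mathcal T_2}$ determine all $V$ products. These consist of $V\lambda\gamma$ uniform symbols independent of $\widetilde{\mathbf A}_{\mathcal T_1}$, which forces $|\mathcal T_2|\ge Vmn$.

## V. Computation Strategy for Private and Secure Matrix Multiplication

For two library matrices, the idea can be seen with ordinary polynomials.

**Example 1.** Let $V=2$ and $p=1$. Write $\mathbf A_0,\dots,\mathbf A_{m-1}$ and $\mathbf B^{(v)}_1,\dots,\mathbf B^{(v)}_n$ for the blocks. Let $\mathbf Z(x)$ be a uniformly random block polynomial of degree less than $T$, and put

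$$f(x)=\sum_{k=0}^{m-1}\mathbf A_kx^{(n+\theta)k}+\big(x^{(n+\theta)m}-1\big)\mathbf Z(x),\qquad h(x)=\sum_{j=1}^n\Big(\mathbf B^{(1)}_jx^{(n+2)j}+\mathbf B^{(2)}_jx^{(n+1)j}\Big).$$

Choose distinct nonzero points $\alpha_i$ that are roots of neither $x^{(n+1)m}-1$ nor $x^{(n+2)m}-1$. Worker $i$ stores $h(\alpha_i)$ and receives $f(\alpha_i)$. Any $T$ shares are uniform, so they hide both $\mathbf A$ and $\theta$.

Now reduce $fh$ modulo $x^{(n+\theta)m}-1$. All products with the unwanted matrix have exponents divisible by $n+\theta$. The product $\mathbf A_k\mathbf B^{(\theta)}_j$ has exponent congruent to $j$ if $\theta=1$, and to $-j$ if $\theta=2$, modulo $n+\theta$. Hence each wanted product appears alone. Since $x^{n+1}$ divides $h$, the master can interpolate $fh$ from

$$K=(n+2)m+n^2+n-1+T$$

responses. For $(m,n,T)=(100,10,1000)$ this is $2309$. In comparison, (1) gives $3999$, and $mn+2T=3000$.

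In general our exponents lie in $\mathbb Z_L^d$ rather than in a cyclic group. We therefore replace the line by a curve whose coordinate ring is graded by that group.

### A. Evaluation Points

Put $\ell=L^d$ and take $M$ from Lemma 1. Call $\tau\in\mathbb F_q^d$ *admissible* if its entries are distinct and are not roots of $M$. For such $\tau$, consider the affine curve

$$x_j^L=t-\tau_j,\qquad j\in[d]. \tag{3}$$

Its coordinate ring $\mathcal O$ is a free $\mathbb F_q[t]$-module with basis $x^a=\prod_jx_j^{a_j}$, $a\in\mathbb Z_L^d$. We have

$$x^ax^b=\kappa_{a,b}(t)\,x^{a+b}, \tag{4}$$

where $a+b$ is taken in $\mathbb Z_L^d$, and $\kappa_{a,b}$ is the product of $t-\tau_j$ over those $j$ with $a_j+b_j\ge L$. In particular, $\kappa_{a,b}$ is invertible modulo $M$.

A product $\prod_j(t-\tau_j)^{a_j}$ is an $L$-th power in $\overline{\mathbb F}_q(t)$ only if $L$ divides every $a_j$. By Kummer theory, (3) therefore defines an extension of $\overline{\mathbb F}_q(t)$ of degree $\ell$, and the curve is absolutely irreducible. At each point at most one $x_j$ vanishes, so the Jacobian of (3) has rank $d$. Thus the affine curve is nonsingular, $\mathcal O$ is integrally closed, and rational points are rational places.

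Let $G$ be the pole divisor of $t$, which has degree $\ell$. Every element of $\mathcal L(sG)$ is integral over $\mathbb F_q[t]$, so $\mathcal L(sG)\subseteq\mathcal O$. Also $x^a\in\mathcal L(dG)$, since $(x^a)^L$ is a polynomial in $t$ of degree at most $dL$.

**Lemma 4.** *Put $\nu=\lceil T/\ell\rceil+2d-1$. If $q\ge N+2dL(R+d)$, then for some admissible $\tau$ the curve has $N$ distinct rational points $P_1,\dots,P_N$ at which $M(t)\ne0$. Evaluation at any $T$ of them maps $\mathcal L(\nu G)$ onto $\mathbb F_q^T$.*

*Proof.* We count pairs consisting of an admissible $\tau$ and a suitable point. Choose $t$ with $M(t)\ne0$, in at least $q-R$ ways. Then choose $x_1,\dots,x_d$ in turn so that $\tau_j:=t-x_j^L$ is neither a root of $M$ nor an earlier entry of $\tau$. Each step excludes at most $L(R+d)$ values. There are at most $q^d$ vectors $\tau$, so one of them has at least

$$(q-R)\Big(1-\frac{L(R+d)}q\Big)^d\ge q-R-dL(R+d)\ge N$$

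suitable points.

The functions $x^at^j$ with $0\le j\le s$ are $(s+1)\ell$ independent elements of $\mathcal L((s+d)G)$. For large $s$ this space has dimension $(s+d)\ell+1-\mathfrak g$, so $\mathfrak g\le(d-1)\ell+1$. Hence

$$\nu\ell-T\ge(2d-1)\ell\ge2\mathfrak g-1 .$$

By Riemann–Roch, the kernel $\mathcal L(\nu G-\sum_{i\in\mathcal T}P_i)$ has codimension $T$ in $\mathcal L(\nu G)$ whenever $|\mathcal T|=T$. ∎

### B. Encoding and Decoding

Pad $\mathbf A$ with zeros to $m_0m_1$ block rows. Cut it into horizontal strips $\mathbf A_a$ of $m_1\times p$ blocks, labelled by $a\in\mathcal A_\theta$. Likewise, pad each $\mathbf B^{(v)}$ and cut it into vertical strips $\mathbf B^{(v)}_b$ of $p\times n_1$ blocks, labelled by $b\in\mathcal B_v$. It suffices to recover all products $\mathbf A_a\mathbf B_b^{(\theta)}$.

Let $\mathbf Z$ be a block with independent uniform entries from $\mathcal L(\nu G)$, and define

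$$f=\sum_{a\in\mathcal A_\theta}\phi_{\mathbf A_a}(t)\,x^a+M(t)\,\mathbf Z,\qquad h=\sum_{v=1}^V\sum_{b\in\mathcal B_v}\psi_{\mathbf B^{(v)}_b}(t)\,x^b. \tag{5}$$

Worker $i$ holds $\widetilde{\mathbf B}_i=h(P_i)$, receives $\widetilde{\mathbf A}_i=f(P_i)$, and returns $(fh)(P_i)$.

Since $\nu\ge d$, the entries of $f$ lie in $\mathcal L((R+\nu)G)$. Those of $h$ lie in $\mathcal L((R'+d)G)$. As $\nu\ell<T+2d\ell$, the entries of $fh$ lie in the Riemann–Roch space of a divisor of degree

$$\ell(R+R'+d+\nu)<\ell(R+R'+3d)+T=K .$$

Any $K$ responses therefore determine $fh$ linearly.

Expand $fh=\sum_y g_y(t)x^y$ in the basis of $\mathcal O$. The matrix $\mathbf Zh$ has entries in $\mathcal O$, so the mask contributes a multiple of $M$ to each $g_y$. Fix $a\in\mathcal A_\theta$ and $b\in\mathcal B_\theta$. By (2), exactly one pair of data terms in (5) contributes to $x^{a+b}$. By (4),

$$g_{a+b}\equiv\kappa_{a,b}\,\phi_{\mathbf A_a}\,\psi_{\mathbf B_b^{(\theta)}}\pmod M .$$

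The master cancels $\kappa_{a,b}$ and obtains $\mathbf A_a\mathbf B_b^{(\theta)}$ from Lemma 1.

### C. Security, Privacy, Communication Cost and Computation Complexity

*1) Security and privacy.* Let $|\mathcal T|=T$. By Lemma 4, the blocks $(M\mathbf Z)(P_i)$, $i\in\mathcal T$, are independent and uniform. Hence $\widetilde{\mathbf A}_{\mathcal T}$ is uniform for every $(\mathbf A,\theta)$. Nothing else is sent, and $h$ does not depend on $\theta$. This completes the proof of Theorem 1. ∎

*2) Communication cost.* One block goes to each worker, and one block product comes back. The normalized upload and download costs are $N/(mp)$ and $K/(mn)$, as in [1] but with the new $K$.

*3) Computation complexity.* The block $h(P_i)$ is computed once and serves all requests. A request costs a worker $O(\frac{\lambda\omega\gamma}{mpn})$ operations, without the term $V\omega\gamma$ of [1]. With precomputed coefficients, direct encoding costs the master $O(NK\frac{\lambda\omega}{mp})$ and decoding costs $O(K\lambda\gamma)$. These two bounds exceed those of [1] by a factor of up to $K$, since we do not use fast evaluation or interpolation.

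### D. Proof of Theorem 2

Put $k=\lceil2/\delta\rceil+1$ and $L_0=\lceil(90k^2)^{4/\delta}\rceil$. Choose $L\in\{L_0,L_0+1\}$ coprime to $q$. Let $D$ be the largest integer with $m_0:=L^{(k-1)D}\le m^{1-\delta/2}$, and put $d=kD$. Then $D=\Theta_\delta(\log m)$, so in Lemma 3 we have $\epsilon\le m^{-\Omega_\delta(1)}$ for large $m$. Moreover, for large $m$,

$$\Big(\frac L{90k^2}\Big)^{(k-1)D}\ge m_0^{1-\delta/4}\ge\frac{m^{1-3\delta/4}}{L^{k-1}}\ge V .$$

So Lemma 3 provides a separating family.

We have $n_0\le L^D=m_0^{1/(k-1)}\le m^{\delta/2}$. Therefore $m_0/m$ and $n_0/n$ are at most $m^{-\delta/2}$, and $m_1,n_1\ge m^{\delta/2}$. Since $L^d\le m_0n_0/(1-\epsilon)$,

$$L^dm_1n_1\le\frac{(m+m_0)(n+n_0)}{1-\epsilon}\le\frac{(1+m^{-\delta/2})^2}{1-\epsilon}\,mn. \tag{6}$$

With Lemma 1(a),

$$R+R'+3d\le\big(1+m^{-\delta/2}+3dm^{-\delta}\big)\,m_1pn_1 .$$

As $d=O_\delta(\log m)$, Theorem 1 and (6) give part (a). With Lemma 1(b) and Lemma 2,

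$$R+R'+3d\le(1+1/c+o(1))\,m_1n_1,$$

which gives part (b).

It remains to check the field size. Since $d\ge2$ and $L\ge4$, we have $2dL\le L^d$. Hence $2dL(R+d)\le K\le N$, and $q\ge2N$ meets the requirements of both Lemma 1 and Theorem 1. ∎

## VI. Computation Strategy for Fully Private Matrix Multiplication

To prove Theorem 3, we keep $h$ and let the workers form $f(P_i)$ themselves, using the query technique of [1] on the left library only.

In both codes of Lemma 1 (with $c=1$ in case (a)), the data part of $f$ consists of $c$ sub-blocks. The $s$-th has the form $\sum_j\mathbf A_{[j]}w^{(\theta)}_{s,j}$, where $\mathbf A_{[j]}$ runs over the sub-blocks of $\mathbf A$ and the $w^{(\theta)}_{s,j}$ are scalar functions on the curve. The master draws independent uniform $z^{(u)}_{s,j}\in\mathcal L(\nu G)$ and sends worker $i$ the values at $P_i$ of

$$\chi^{(u)}_{s,j}=M(t)\,z^{(u)}_{s,j}+\begin{cases}w^{(\theta_2)}_{s,j},&u=\theta_1,\\0,&u\ne\theta_1.\end{cases}$$

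The worker takes $\sum_{u,j}\mathbf A^{(u)}_{[j]}\chi^{(u)}_{s,j}(P_i)$ as the $s$-th sub-block of $\widetilde{\mathbf A}_i$.

Then $\widetilde{\mathbf A}_i=f(P_i)$, where $f$ is given by (5) with $\mathbf A=\mathbf A^{(\theta_1)}$, $\theta=\theta_2$ and some $\mathbf Z$ with entries in $\mathcal L(\nu G)$. The decoder of Section V-B works for every such $\mathbf Z$, so the threshold is unchanged. By Lemma 4, the queries of any $T$ workers are uniform for all $(\theta_1,\theta_2)$. Each query has $c^2Ump$ symbols, whatever the matrix dimensions. ∎

## VII. Lower Bounds

### A. Proof of Theorem 4

Fix $\theta$ and a library in which $\mathbf B^{(\theta)}$ has rank $\gamma$, and take $\mathbf A$ uniform. Then $\mathbf A\mathbf B^{(\theta)}$ consists of $\lambda\gamma$ uniform symbols. It is independent of any $T$ responses and is determined by any $K$. Each response has $\lambda\gamma/(mn)$ symbols, so $K-T\ge mn$. ∎

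### B. Proof of Theorem 5

For a space $\mathcal X$ of matrices, let $\operatorname{cd}\mathcal X$ be its codimension divided by the dimension of the ambient matrix space.

**Lemma 5.** *Let $\mathcal X,\mathcal W,\mathcal C$ be spaces of $\lambda\times\omega$, $\omega\times\gamma$ and $\gamma\times\lambda$ matrices. If $\operatorname{tr}(\mathbf X\mathbf W\mathbf C)=0$ on $\mathcal X\times\mathcal W\times\mathcal C$, then $\operatorname{cd}\mathcal X+\operatorname{cd}\mathcal W+\operatorname{cd}\mathcal C\ge1$.*

*Proof.* Choose rationally independent reals $x_i,y_k,z_j$. Give positions $(i,k)$, $(k,j)$, $(j,i)$ of the three matrices the weights $x_i-y_k$, $y_k-z_j$, $z_j-x_i$. The *leading position* of a nonzero matrix is its nonzero position of least weight. By Gaussian elimination, a space of dimension $r$ has exactly $r$ leading positions.

Suppose that $(i,k)$, $(k,j)$, $(j,i)$ are the leading positions of some $\mathbf X,\mathbf W,\mathbf C$ in the three spaces. Every term of the trace has total weight zero, so $\mathbf X_{ik}\mathbf W_{kj}\mathbf C_{ji}$ is its only nonzero term. This is a contradiction. Hence every triple $(i,k,j)$ contains a non-leading position, and a union bound over a uniform triple proves the lemma. ∎

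Split a set of $K$ workers into $\mathcal T_1,\mathcal T_2,\mathcal R$ with $|\mathcal T_1|,|\mathcal T_2|\le T$ and $|\mathcal R|=\max(K-2T,0)$. Given the indices and the seed, let $\mathcal X$ be the space of values of the desired left factor that are consistent with $\widetilde{\mathbf A}_{\mathcal T_1}=0$. Define $\mathcal W$ in the same way from the desired right factor and $\widetilde{\mathbf B}_{\mathcal T_2}=0$. Draw the indices uniformly.

The libraries with $\widetilde{\mathbf B}_{\mathcal T_2}=0$ form a space of codimension at most $T\omega\gamma/(pn)$. This space lies in the direct sum of its $V$ coordinate projections $\mathcal W_v$, so $\sum_v\operatorname{cd}\mathcal W_v\le T/(pn)$. The $\mathcal W_v$ are determined by $\mathcal Q_{\mathcal T_2}$, which is independent of the indices. Hence $\mathbb E\operatorname{cd}\mathcal W\le\rho_B$. For FPMM, the same argument gives $\mathbb E\operatorname{cd}\mathcal X\le\rho_A$.

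For PSMM, fix the index and seed, and consider the probability over the mask that $\widetilde{\mathbf A}_{\mathcal T_1}=0$. For $\mathbf A\in\mathcal X$ it equals its positive value at $\mathbf A=0$, and otherwise it is zero. By security, its average over the seed does not depend on $\mathbf A$. So $\operatorname{cd}\mathcal X=0$ for every seed of positive probability.

In both problems we can now fix indices and a seed with $\operatorname{cd}\mathcal X+\operatorname{cd}\mathcal W\le\rho_A+\rho_B$. For $\mathbf X\in\mathcal X$ and $\mathbf W\in\mathcal W$, the remaining inputs can be chosen so that all responses from $\mathcal T_1\cup\mathcal T_2$ vanish. Since the decoder is linear, all products $\mathbf X\mathbf W$ lie in one space of dimension at most $|\mathcal R|\lambda\gamma/(mn)$. Applying Lemma 5 to the annihilator of this space gives

$$\rho_A+\rho_B+\frac{|\mathcal R|}{mn}\ge1 .$$

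If $\rho_A+\rho_B<1$, then $|\mathcal R|>0$, so $|\mathcal R|=K-2T$ and the second bound follows. The first follows in the same way with $\mathcal T_2=\emptyset$ and $|\mathcal R|=\max(K-T,0)$. ∎

## VIII. Comparison with Related Works

Letting the library sizes tend to infinity in Theorem 5 shows that any family of linear strategies whose threshold is independent of the library sizes has $K\ge mn+2T$. This covers [1] and whatever is obtained by inserting a better linear SMM code, such as those of [8]–[10], into its query design. No progress on such codes can reach Theorem 2 when $p$ is fixed and $T=\Omega(mn)$.

A coefficient of one on $T$ was previously available at the price of a factor $V$. In [4] this factor appears in the upload and in the workers' computation. Alternatively, one can multiply a masked $\mathbf A$ by the entire library using the code of Lemma 1(a), which moves the factor into the threshold. The table compares PSMM strategies for $p=1$, with one block product per worker.

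| Strategy | Recovery threshold | Blocks stored per worker |
|---|---|---|
| Zhu and Li [1], for $m,n\ge2$ and $T\ge2\max(m,n)$ | $2mn+2T-1$ | $Vn$ |
| Any linear SMM code with the queries of [1] | $\ge mn+2T$ | $Vn$ |
| Multiplying by the entire library | $Vmn+Vn+T-1$ | $1$ |
| Theorem 2(a), for large $m$, $n\ge m^\delta$, $V\le m^{1-\delta}$ | $\le(1+m^{-\eta})mn+T$ | $1$ |
| Lower bound, for $\omega\ge\gamma$ | $\ge mn+T$ | – |

For FPMM with $p=1$, Tauz and Dolecek [7] reach $(1+1/r)mn+2T-1$ using $r$ block products per worker. In the range of Theorem 2, we reach $(1+o(1))mn+T$ with one.

Our strategies do not improve on earlier ones for all parameters. For small $T$, degree-table codes have smaller lower-order terms, and our gain is in storage and worker time. When $p$ is comparable to $m$ and $n$ and $T$ is much smaller than $mpn$, the second threshold in (1) remains better. For very large libraries, Theorem 5 shows that linear strategies cannot avoid the term $2T$.

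## IX. Conclusion

For large $m$, $n\ge m^\delta$ and libraries of up to $m^{1-\delta}$ matrices, index-dependent encoding lets a single mask protect both the data and the index. For fixed $p$, hiding the index then costs an arbitrarily small fraction of the recovery threshold, and among linear strategies the range of library sizes is optimal in the exponent. It remains open to find the optimal threshold when $V$ is comparable to $m$ or when $p$ grows with $m$ and $n$, and to construct explicit separating families with the parameters of Lemma 3.

## Appendix

### A. Proof of Lemma 3

We view elements of $\mathbb Z_L^{kD}$ as $k\times D$ arrays. For a tuple $\sigma=(\sigma_1,\dots,\sigma_k)$ of permutations of $[D]$ and an array $y$, define

$$\pi_\sigma(y)_i=\sum_{r=1}^ky_{r,\sigma_r(i)},\qquad i\in[D].$$

For $u\in\{0,\dots,L-1\}^D$, let $b_\sigma(u)$ be the integer array with entry $\lfloor(u_i+r-1)/k\rfloor$ in position $(r,\sigma_r(i))$. Since $\sum_{r=1}^k\lfloor(z+r-1)/k\rfloor=z$ for every integer $z$, we have $\pi_\sigma(b_\sigma(u))=u$. The same identity at $z=L-1$, with monotonicity, shows that over the integers

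$$\pi_{\sigma'}(b_\sigma(u))\in\{0,\dots,L-1\}^D\quad\text{for every }\sigma'. \tag{7}$$

*Step 1: a typical shell.* Let $\mu$ be the mean of $\|u\|_2^2$ for uniform $u$. Let $\mathcal S$ be the set of $u$ such that $|\|u\|_2^2-\mu|\le D$ and no symbol occurs more than $2D/L$ times in $u$. By Hoeffding's inequality,

$$1-|\mathcal S|/L^D\le2e^{-2D/L^4}+Le^{-2D/L^2}\le(L+2)e^{-2D/L^4}. \tag{8}$$

*Step 2: a random regrouping leaves the shell.* We claim that if $u\in\mathcal S$, $y=b_\sigma(u)$ and $\sigma'$ is uniform, then

$$\Pr[\pi_{\sigma'}(y)\in\mathcal S]\le(45k^2/L)^{(k-1)D}. \tag{9}$$

For every $\sigma'$,

$$k\|y\|_2^2=\|\pi_{\sigma'}(y)\|_2^2+\Delta_{\sigma'},\qquad\text{where }\ \Delta_{\sigma'}=\sum_{i}\sum_{r<r'}\big(y_{r,\sigma'_r(i)}-y_{r',\sigma'_{r'}(i)}\big)^2 .$$

The $k$ parts of each $u_i$ differ by at most one, so $\Delta_\sigma\le\binom k2D$. If $\pi_{\sigma'}(y)\in\mathcal S$, it follows that

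$$\Delta_{\sigma'}\le\binom k2D+2D\le k^2D.$$

Write $y^{(r)}=(y_{r,\sigma'_r(i)})_{i\in[D]}$. By Cauchy–Schwarz, we then have $\|y^{(r)}-y^{(1)}\|_1\le kD$ for every $r\ge2$.

Condition on $\sigma'_1$. The number of integer vectors within $\ell_1$-distance $kD$ of $y^{(1)}$ is at most

$$2^D\binom{(k+1)D}{D}\le(2e(k+1))^D.$$

Each value in row $r$ of $y$ arises from at most $k$ symbols of $u$, so its multiplicity $c_j$ is at most $2kD/L$. Hence $y^{(r)}$ equals any given vector with probability at most

$$\frac{\prod_jc_j!}{D!}\le\frac{(2kD/L)^D}{(D/e)^D}=\Big(\frac{2ek}L\Big)^D .$$

The rows $r=2,\dots,k$ are permuted independently, and $4e^2k(k+1)\le45k^2$ for $k\ge2$. This proves (9).

*Step 3: expurgation.* Draw $\sigma^1,\dots,\sigma^{2V}$ independently and uniformly. Call $(v,u)\in[2V]\times\mathcal S$ *bad* if $\pi_{\sigma^\theta}(b_{\sigma^v}(u))\in\mathcal S$ for some $\theta\ne v$, and *good* otherwise. By (9) and the bound on $V$, each pair is bad with probability at most $2^{1-D}$.

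Fix a draw with at most $2V\cdot2^{1-D}L^D$ bad pairs. At least $V$ indices $v$ then lie in at most $2^{2-D}L^D$ bad pairs each. Keep $V$ of them and relabel them as $[V]$. By (8) and $2^{-D}\le e^{-2D/L^4}$, each of them lies in at least $(1-\epsilon)L^D$ good pairs.

Let $\mathcal B_v$ consist of $n_0$ arrays $b_{\sigma^v}(u)$ with $(v,u)$ good. Let $\mathcal A_v$ be the kernel of $\pi_{\sigma^v}$ modulo $L$, which has $L^{(k-1)D}$ elements.

*Step 4: separation.* Suppose that $a+b=a'+b'$ with $a,a'\in\mathcal A_\theta$, $b=b_{\sigma^\theta}(u)\in\mathcal B_\theta$ and $b'=b_{\sigma^v}(u')\in\mathcal B_v$. Applying $\pi_{\sigma^\theta}$ gives $u\equiv\pi_{\sigma^\theta}(b')\pmod L$. By (7) this is an equality of integer vectors, so $\pi_{\sigma^\theta}(b')\in\mathcal S$. Since $(v,u')$ is good, $v=\theta$. Then $u=u'$, and so $b=b'$ and $a=a'$. ∎

### B. Proof of Lemma 2

Rank is monotone and submultiplicative, so $R(m,2^j,n)\le R(\lceil m^{1/j}\rceil,2,\lceil n^{1/j}\rceil)^j$. It therefore suffices to treat $P=2$. Let $\mathbf X$ be $m\times2$ and $\mathbf W$ be $2\times n$. We identify $\varphi\otimes\varphi'$ with the bilinear form $\varphi^{\mathsf T}\mathbf X\mathbf W\varphi'$.

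First let $m=n=2^k$. For each $\varphi\in\{e_0,e_1,e_0+e_1\}^{\otimes k}$, compute the four products $(\varphi^{\mathsf T}\mathbf X)_r(\mathbf W\varphi)_{r'}$. These give $\varphi\otimes\varphi$.

Next take any of the $k3^{k-1}$ pairs $\varphi,\varphi'$ that differ in just one factor, where they have $e_0$ and $e_1$ respectively. Put $a=\varphi^{\mathsf T}\mathbf X$, $a'=\varphi'^{\mathsf T}\mathbf X$, $b=\mathbf W\varphi$ and $b'=\mathbf W\varphi'$. Then

$$a_1b_1'+a_2b_2'=(a_1+a_2')(b_1'-b_2)+(a_2+a_2')(b_2+b_2')+a_1b_2-a_2'b_1'-a_2b_2-a_2'b_2' .$$

Only the first product on the right is new, so one more product gives $\varphi\otimes\varphi'$.

The tensors $e_0\otimes e_0$, $e_1\otimes e_1$, $(e_0+e_1)^{\otimes2}$ and $e_0\otimes e_1$ form a basis, and the tensors obtained above are distinct members of its $k$-th tensor power. Thus $(k+12)3^{k-1}$ products compute a subspace of dimension $(k+3)3^{k-1}$.

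Now fix $k$ and $\varepsilon>0$, and let $\min(m,n)$ be large. Suppose that the subspace computed so far has codimension at least $\varepsilon mn$. Choose at least $\varepsilon mn$ unit tensors that are independent modulo it. By the Kővári–Sós–Turán theorem, their positions contain a complete $2^k\times2^k$ subarray. Running the procedure above on its rows and columns adds $(k+3)3^{k-1}$ dimensions.

Repeat until the codimension is below $\varepsilon mn$, and then spend two products on each remaining dimension. This gives

$$R(m,2,n)\le\Big(\frac{k+12}{k+3}+2\varepsilon\Big)mn,$$

and $k$ and $\varepsilon$ were arbitrary. ∎
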